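# A Short Proof of the Linear Proximity Gap for Linear Codes within the 1.5 Johnson Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the linear proximity gap of Gao, Kan and Li. Let $C\subseteq\mathbb F_q^n$ be a linear code of minimum relative distance $\Delta_C$, and let $\delta\ge 0$ satisfy $(1-\delta)^3>1-\Delta_C$. If two words $\pi_1,\pi_2$ have no correlated agreement with $C$ of density at least $1-\delta$, then at most
$$\frac{\Delta_C(\delta n+2)}{(1-\delta)^3-(1-\Delta_C)}$$
scalars $\alpha$ make $\pi_1+\alpha\pi_2$ $\delta$-close to $C$. This is smaller than the original bound throughout its range.

The proof consists of one identity between error vectors, evaluated at one coordinate, and the convexity inequality used in DEEP-FRI. It needs no partition of the scalars, no list-size bound and no construction of a common agreement domain. The same argument gives mutual correlated agreement in the same range.

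## 1 Introduction

Many proof systems test whether several words are close to a linear code by testing one random linear combination of them. This is sound if such a combination is rarely close to the code unless the words themselves are. A statement of this kind is called a *proximity gap* [Ben+20b]. Protocols often need the words to match codewords on one common set of locations, which is called *correlated agreement*.

Gao, Kan and Li [GKL24] proved such a statement for every linear code, at distances below the 1.5 Johnson bound $1-\sqrt[3]{1-\Delta_C}$. Their theorem loses nothing in the distance. At a fixed gap from that bound, the number of exceptional combinations on a line is linear in the code length. We show that their theorem follows from a single count of triples.

### 1.1 Our results

Throughout, $C\subseteq\mathbb F_q^n$ is a nonzero linear code with minimum relative distance $\Delta_C$, and $\rho\triangleq1-\Delta_C$. For $0\le\delta<1-\sqrt[3]{\rho}$, put
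$$M\triangleq\frac{\Delta_C(\delta n+2)}{(1-\delta)^3-\rho}.$$

**Theorem 1 (Informal).** *Let $0\le\delta<1-\sqrt[3]{\rho}$. If $\pi_1,\pi_2\in\mathbb F_q^n$ have no correlated agreement with $C$ of density at least $1-\delta$, then*
$$\mathbb P_{\alpha\in\mathbb F_q}\big(\delta(\pi_1+\alpha\pi_2,C)\le\delta\big)\le M/q.$$

The formal statement, Theorem 3, gives the stronger property of *mutual* correlated agreement [Arn+24, Zei24]. Corollary 1 deduces the main theorem of [GKL24] with its exact constants. A known reduction extends the result to batches of words.

**Theorem 2 (Informal).** *Let $0\le\delta<1-\sqrt[3]{\rho}$ and $l\ge1$. If $\pi_0,\dots,\pi_l\in\mathbb F_q^n$ have no correlated agreement with $C$ of density at least $1-\delta$, then*
$$\mathbb P_{z\in\mathbb F_q^l}\big(\delta(\pi_0+z_1\pi_1+\dots+z_l\pi_l,C)\le\delta\big)\le M/(q-1).$$

The formal statement is Theorem 4.

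### 1.2 Related work

Table 1 lists bounds for lines that hold for arbitrary linear codes.

| | Range of $\delta$ | Loss in distance | Exceptional scalars |
|---|---|---|---|
| [Ben+20a] | $\delta<1-\sqrt[3]{\rho+\epsilon}$ | $\epsilon$ | $2/\epsilon^2$ |
| [GKL24] | $\delta\le1-\sqrt[3]\rho-\eta$ | none | $2\Delta_Cn/(9\rho\eta^3)$ |
| This work | $\delta\le1-\sqrt[3]\rho-\eta$ | none | $\Delta_C(\delta n+2)/(3\rho^{2/3}\eta)$ |

Table 1: Upper bounds on the number of exceptional scalars, for $0<\rho<1$, $0<\epsilon<1/3$ and $\eta>0$.

The proof in [GKL24] partitions the exceptional scalars greedily into blocks and splits each block into equivalence classes. It bounds the numbers of blocks and classes by two versions of Corrádi's lemma, and the size of a class by a sunflower argument.

The same radius is reached in the revised version of [Zei24] and by Bordage, Chiesa, Guan and Manzur [Bor+26], who treat all polynomial generators. To our knowledge, the latter analysis bounds the number of maximal agreement domains by a Johnson-type inequality, counts two kinds of exceptional scalars separately, and already gives order $n/\eta$ for lines. We therefore claim no new radius or order of growth.

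The closest argument to ours is that of Ben-Sasson, Goldberg, Kopparty and Saraf in DEEP-FRI [Ben+20a, Lemma 3.2]. We take two ideas from it: applying convexity to triple intersections of agreement sets, and observing that a large triple intersection forces collinearity. The standard fact that one coordinate singles out at most one scalar also appears there.

As stated, their lemma gives only a quadratic bound when the loss is removed by taking $\epsilon$ of order $1/n$. A linear bound can be assembled by rerunning its proof until it yields $n+1$ collinear codewords, and then applying a reduction of Goyal and Guruswami [GG25, Theorem 3.5] (see also [Cas+26, Lemma 1]). This is the shortest route we know from earlier arguments. It turns the convexity estimate into a tail bound, discards triples with a repeated entry, and averages to select a popular pair. A further count along the line through that pair then produces a common agreement domain.

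Our simplification is to solve directly for the third scalar of a triple, using the fact that this scalar is itself exceptional (Lemma 1). The resulting bound holds for *every* pair of distinct exceptional scalars, so it can be substituted straight into the convexity inequality. This removes the tail bound, the selection of a pair and the separate reduction.

### 1.3 Applications

The analysis of FRI in [GKL24, Section 6] rests on that paper's bounds for lines and affine spaces, both of which are reproved here. Its numerical example has $\rho=1/8$ and $\eta=2^{-6}$. At $\delta=31/64$, the bound of [GKL24, Theorem 3] exceeds $2\cdot10^5\,n$, whereas $M<36n+145$.

## 2 Technical overview

Each exceptional scalar $\alpha$ comes with an error vector $e_\alpha$ that vanishes on at least $(1-\delta)n$ locations. By convexity, three random error vectors share at least $(1-\delta)^3n$ zeros on average, and this exceeds $\rho n$.

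However, few triples can share more than $\rho n$ zeros. If $e_\alpha,e_\beta,e_\gamma$ do, with $\alpha\ne\beta$, then $e_\gamma$ is an affine combination of $e_\alpha$ and $e_\beta$. One coordinate of this identity determines $\gamma$, which leaves at most $\delta n+1$ possibilities. The two facts are compatible only if there are at most $M$ exceptional scalars.

## 3 Preliminaries

For a word $\pi\in\mathbb F_q^n$, we write $\pi[j]$ for its $j$-th entry and $\pi[D]$ for its restriction to $D\subseteq\{1,\dots,n\}$. We put $C[D]=\{c[D]:c\in C\}$. Relative Hamming distance is written $\delta(\cdot,\cdot)$.

### 3.1 Linear codes

Write $x\equiv y$ if $x-y\in C$. A nonzero codeword has at most $\rho n$ zeros. Hence
$$x\equiv y\ \text{ and }\ x[D]=y[D]\ \text{ with }\ |D|>\rho n\quad\Longrightarrow\quad x=y.\tag{1}$$

### 3.2 Correlated agreement

**Definition 1.** A set $D$ is a *common agreement domain* of a list of words if $\pi[D]\in C[D]$ for each word $\pi$ in the list. The words have *correlated agreement of density at least $1-\delta$* if some such $D$ has size at least $(1-\delta)n$. When two words have no such domain, we write $\delta_{\rm corr}(\{\pi_1,\pi_2\},C)>\delta$.

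## 4 Main proof

**Definition 2 (Bad combining points).** Let $\pi_1,\pi_2\in\mathbb F_q^n$. A scalar $\alpha\in\mathbb F_q$ is *bad* if there is a set $B$ such that

- $|B|\ge(1-\delta)n$ and $(\pi_1+\alpha\pi_2)[B]\in C[B]$, and
- $B$ is not a common agreement domain of $\pi_1,\pi_2$.

The set of bad scalars is denoted by $\mathrm{Bad}(\pi_1,\pi_2)$.

If $\delta_{\rm corr}(\{\pi_1,\pi_2\},C)>\delta$, the second condition follows from the first. In that case $\mathrm{Bad}(\pi_1,\pi_2)=\{\alpha:\delta(\pi_1+\alpha\pi_2,C)\le\delta\}$, which is the set bounded in [GKL24, Theorem 3].

**Theorem 3.** *Let $0\le\delta<1-\sqrt[3]\rho$. For all $\pi_1,\pi_2\in\mathbb F_q^n$,*
$$|\mathrm{Bad}(\pi_1,\pi_2)|\le M=\frac{\Delta_C(\delta n+2)}{(1-\delta)^3-\rho}.$$

The next corollary only compares constants. It recovers Theorem 3 and Corollary 1 of [GKL24].

**Corollary 1.** *Let $0<\rho<1$, and let $\delta,\eta>0$ satisfy $\delta\le1-\sqrt[3]\rho-\eta$. Then $M$, and hence $|\mathrm{Bad}(\pi_1,\pi_2)|$, is strictly smaller than each of*
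$$\frac{2(1-\sqrt[3]\rho)\Delta_C}{9\rho\eta^3}\,n+\frac{2\Delta_C}{3\sqrt[3]\rho\,\eta^2}\qquad\text{and}\qquad\frac{2\Delta_Cn}{9\rho\eta^3}.$$

*Proof.* Put $r=\sqrt[3]\rho$. We have $(1-\delta)^3-\rho\ge(r+\eta)^3-r^3>3r\eta^2$ and $r^2\eta\le r^2(1-r)\le\frac4{27}<\frac29$. Therefore
$$M<\frac{\Delta_C(\delta n+2)}{3r\eta^2}\qquad\text{and}\qquad\frac1{3r\eta^2}=\frac{r^2\eta}{3\rho\eta^3}<\frac2{27\rho\eta^3}.$$
The first bound follows term by term from $\delta<1-r$. The second follows from $\delta n+2\le3n$. □

### 4.1 Upper bound on the number of heavy triples

For each bad $\alpha$, fix a set $B_\alpha$ as in Definition 2. Subtracting the matching codeword gives an *error vector*
$$e_\alpha\equiv\pi_1+\alpha\pi_2\qquad\text{with}\qquad e_\alpha[B_\alpha]=0.$$
Call an ordered triple $(\alpha,\beta,\gamma)$ of bad scalars *heavy* if $|B_\alpha\cap B_\beta\cap B_\gamma|>\rho n$. Repeated entries are allowed.

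**Lemma 1.** *For any distinct bad $\alpha,\beta$, at most $\delta n+1$ values of $\gamma$ make $(\alpha,\beta,\gamma)$ heavy.*

*Proof.* Let $v=(e_\beta-e_\alpha)/(\beta-\alpha)$, so that $v\equiv\pi_2$. If $(\alpha,\beta,\gamma)$ is heavy, then
$$e_\gamma=e_\alpha+(\gamma-\alpha)v\tag{2}$$
by (1), since both sides are congruent to $\pi_1+\gamma\pi_2$ and vanish on $B_\alpha\cap B_\beta\cap B_\gamma$.

Some $j\in B_\gamma$ has $v[j]\ne0$. Otherwise $v\equiv\pi_2$ and $e_\gamma-\gamma v\equiv\pi_1$ would both vanish on $B_\gamma$, making it a common agreement domain. At this $j$, equation (2) gives
$$\gamma=\alpha-e_\alpha[j]/v[j].$$
The words $e_\alpha$ and $v$ do not depend on $\gamma$, and $e_\alpha$ has at most $\delta n$ nonzero entries. So the right side takes at most $\delta n+1$ values as $j$ varies. □

### 4.2 Proof of Theorem 3

Let $N=|\mathrm{Bad}(\pi_1,\pi_2)|$, and assume $N>0$. There are $N^2$ triples with $\alpha=\beta$, so by Lemma 1 at most $(\delta n+2)N^2$ triples are heavy.

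Let $d_j$ be the number of bad $\alpha$ with $j\in B_\alpha$. The average of $d_1,\dots,d_n$ is at least $(1-\delta)N$. By convexity of $x^3$ on $[0,\infty)$,
$$(1-\delta)^3N^3\le\frac1n\sum_{j=1}^nd_j^3=\sum_{\alpha,\beta,\gamma\text{ bad}}\frac{|B_\alpha\cap B_\beta\cap B_\gamma|}{n}\le\rho N^3+\Delta_C(\delta n+2)N^2.$$
The last step holds because a heavy triple contributes at most $1=\rho+\Delta_C$ and any other triple contributes at most $\rho$. Dividing by $N^2$ and rearranging gives $N\le M$. □

This completes the proof of the main theorem.

## 5 Mutual correlated agreement for linear codes

This section recovers the two extensions in [GKL24, Section 5]. For words $\pi_0,\dots,\pi_l$ and $z\in\mathbb F_q^l$, write $\pi(z)=\pi_0+\sum_{i=1}^lz_i\pi_i$. As in Definition 2, call $z$ *bad* if $\pi(z)[B]\in C[B]$ for some set $B$ of size at least $(1-\delta)n$ that is not a common agreement domain of $\pi_0,\dots,\pi_l$.

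### 5.1 Mutual correlated agreement over lines

Theorem 3 already states mutual correlated agreement in its usual form. The formulation in [GKL24] uses maximal domains. There, $z$ is *list-bad* if, for some $c\in C$ with $\delta(\pi(z),c)\le\delta$, the set $\{j:\pi(z)[j]=c[j]\}$ is not an inclusion-maximal common agreement domain.

**Proposition 1.** *If $0\le\delta<\Delta_C$, every list-bad point is bad.*

*Proof.* Suppose $z$ is not bad, and let $c\in C$ be $\delta$-close to $\pi(z)$. Then $B=\{j:\pi(z)[j]=c[j]\}$ is a common agreement domain. Let $D\supseteq B$ be another, with $\pi_i[D]=c_i[D]$ and $c_i\in C$ for all $i$. The codeword $c_0+\sum_{i=1}^lz_ic_i$ agrees with $c$ on $B$, so it equals $c$ by (1). Thus $\pi(z)[D]=c[D]$, which gives $D=B$. So $B$ is maximal. □

Since $1-\sqrt[3]\rho\le\Delta_C$, Proposition 1 with $l=1$ and Corollary 1 give [GKL24, Theorem 5].

### 5.2 Mutual correlated agreement over affine spaces

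Passing from lines to affine spaces at the cost of a factor $q/(q-1)$ is a known step; see [Bor+26] and, for correlated agreement, [YZ26, Lemma 2.6]. We include a proof for completeness.

**Theorem 4.** *Let $0\le\delta<1-\sqrt[3]\rho$ and $l\ge1$. For all $\pi_0,\dots,\pi_l\in\mathbb F_q^n$, a uniformly random $z\in\mathbb F_q^l$ is bad with probability at most $M/(q-1)$.*

*Proof.* Choose $z,y\in\mathbb F_q^l$ and $\alpha\in\mathbb F_q$ uniformly and independently, and put $w(y)=\sum_{i=1}^ly_i\pi_i$. Let $E(z,y)$ be the event that some set $B$ of size at least $(1-\delta)n$ has $\pi(z)[B]\in C[B]$ and $w(y)[B]\notin C[B]$.

Suppose $z$ is bad, with witness $B$. Then $\pi_i[B]\notin C[B]$ for some $i\ge1$, since otherwise linearity would give $\pi_0[B]\in C[B]$ as well. Hence the $y$ with $w(y)[B]\in C[B]$ form a proper subspace, and
$$\mathbb P(E(z,y))\ge(1-1/q)\,\mathbb P(z\text{ is bad}).$$

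The pair $(z+\alpha y,y)$ has the same distribution as $(z,y)$. Since $\pi(z+\alpha y)=\pi(z)+\alpha w(y)$, the event $E(z+\alpha y,y)$ implies $\alpha\in\mathrm{Bad}(\pi(z),w(y))$. Theorem 3 therefore gives $\mathbb P(E(z,y))\le M/q$. Combining the two inequalities proves the claim. □

For $l\ge2$ we have $M/(q-1)\le lM/q$, and for $l=1$ Theorem 3 gives $M/q$. Under the hypotheses of Corollary 1, a random $z$ is thus list-bad with probability less than $\frac{2\Delta_Cn}{9\rho\eta^3q}\cdot l$. This is the probability bound of [GKL24, Theorems 2 and 6].
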